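\documentclass[final]{siamart190516}
\newtheorem{remark}{Remark}[section]
\usepackage{amssymb,amsfonts}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sparse transfer from uniform reference grids to graded meshes on hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auxiliary space preconditioner for the Laplace--Beltrami operator has the form $\Pi\widehat B\Pi'$, where $\widehat B$ is a solver on a reference polyhedron. We ask how many nonzero entries $\Pi$ needs for a bounded condition number when the mesh is graded and has $N$ vertices, while the reference grid is uniform and has $O(N)$ vertices. For linear elements on shape regular meshes of uniformly Lipschitz closed hypersurfaces of dimension $d\geq3$, the worst-case answer is of exact order $N\log\log N$. The lower bound holds for arbitrary real matrices $\Pi$, even if a diagonal smoother is added. For $d=2$, the same upper bound holds under a reverse doubling condition that allows algebraic grading, whereas geometric grading toward a point forces order $N\log N/\log\log N$ entries or more.
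\end{abstract}
\begin{AMS}{65N30, 65N55, 65F08, 65F50}\end{AMS}

\section{Introduction}
Elliptic equations are easiest to solve on uniform grids, where geometric multigrid and fast transforms apply directly. The meshes used in computations are often unstructured and strongly graded. The fictitious space method \cite{Nepomnyaschikh1992} and the auxiliary space method \cite{Xu1996} connect the two settings. A solver $\widehat B$ on a convenient grid and a transfer operator $\Pi$ produce the preconditioner $\Pi\widehat B\Pi'$, possibly with a smoother added.

Li \cite{Li2020} applies this idea to the Laplace--Beltrami equation on hypersurfaces of any dimension $d$, with $\widehat B$ a multilevel solver on a fixed polyhedron $\mathcal M_0$. There the mesh is assumed to be the image of the reference grid, and the matrix of $\Pi$ is the identity. A graded mesh therefore requires a graded reference grid and a local multilevel solver such as \cite{ChenNochettoXu2012}. The situation on Euclidean domains is similar. For a quasi-uniform mesh with $N$ vertices, a uniform auxiliary grid and a transfer matrix with $O(N)$ nonzeros suffice \cite{Nepomnyaschikh1995,Xu1996}. See \cite{Nytko2025} for a recent method based on remapping to a structured grid. For general shape regular meshes, \cite{GrasedyckWangXu2016} builds a graded auxiliary hierarchy in $O(N\log N)$ operations, with a logarithmic loss in the convergence bound.

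In this work, we keep the reference grid \emph{uniform} and of size $O(N)$, so that $\widehat B$ knows nothing about the mesh except its number of vertices. How sparse can $\Pi$ be if the condition number is to stay bounded? Plain interpolation fails because the reference grid cannot resolve the small elements. One could use separate uniform patches for each refinement level, as in composite grid methods \cite{McCormick1989}. Each row of $\Pi$ then has an entry for every level above it. This gives $N\log N$ nonzeros for meshes graded toward an interface, and up to $N^2$ in general.

We consider linear elements on shape regular meshes of closed hypersurfaces that are uniformly bi-Lipschitz to $\mathcal M_0$. For $d\geq3$, the worst-case answer is $N\log\log N$. Theorem \ref{thmupper} constructs such a transfer matrix for every mesh, with no hierarchy and no restriction on the grading. The solver may also be a single fast Poisson solve on a cube. Theorem \ref{thmlower} shows that no matrix does better, up to a constant, on meshes graded toward an interface. It assumes nothing about the locality of $\Pi$ or the signs and sizes of its entries. For $d=2$, the upper bound holds under a reverse doubling condition on the vertices. Some such condition is needed, since by Theorem \ref{thmtwo} geometric grading toward a point requires at least a multiple of $N\log N/\log\log N$ nonzeros. We do not prove a matching upper bound for general two-dimensional meshes.

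The construction merges many consecutive levels of a multilevel frame into one uniform box, and cuts holes of small capacity where the mesh is concentrated. The merging resembles level compression of tries \cite{AnderssonNilsson1993}. The lower bound shows that partial sums of a typical row of $\Pi$ must take $\log\log N$ very different magnitudes. Lower bounds are known for tree-based preconditioners \cite{MillerRichter2004}, but we are not aware of earlier superlinear bounds for the sparsity of a transfer operator.

Section \ref{secabstract} collects three tools. Section \ref{secupper} describes the discretization and constructs the transfer operator. Section \ref{seclower} proves the lower bounds, and Section \ref{secconclusion} discusses their scope.

\section{Abstract framework}\label{secabstract}
The number of nonzero entries of a matrix $R$ is $\nnz(R)$. Operators between finite element spaces are identified with their matrices in nodal bases. We write $a\lesssim b$ if $a\leq Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. In this section $C$ depends only on $d$.

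\subsection{Fictitious spaces}
Let $\mathcal A$ be symmetric and positive semi-definite on a finite-dimensional space $\mathcal V$, with semi-norm $|\cdot|_{\mathcal A}$. Following \cite{Li2020}, $\kappa(\mathcal B\mathcal A)$ denotes the ratio of the extreme eigenvalues of $\mathcal B\mathcal A$ on $\mathcal V/\ker\mathcal A$. It is infinite if the smallest one is zero. We need the fictitious space lemma \cite{Nepomnyaschikh1992,Li2020} together with its converse.

\begin{lemma}\label{FSL}
Let $\mathcal W$ be a finite-dimensional Hilbert space, identified with its dual, and let $R:\mathcal W\to\mathcal V$ be linear. Then $\kappa(RR'\mathcal A)\leq K$ if and only if there are $a>0$ and a linear map $U:\mathcal V\to\mathcal W$ such that, for all $u\in\mathcal W$ and $v\in\mathcal V$,
\[
|Ru|_{\mathcal A}\leq a\|u\|,\qquad RUv-v\in\ker\mathcal A,\qquad a^2\|Uv\|^2\leq K|v|_{\mathcal A}^2 .
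\]
\end{lemma}
\begin{proof}
The eigenvalues in question are the squared singular values of $R$ as a map into $\mathcal V/\ker\mathcal A$. If this map is onto, its pseudoinverse is a right inverse of least norm.
\end{proof}

\subsection{Hat functions and uniform boxes}
Let $Q(z,r)=z+(-r,r)^d$ and $\Omega=Q(0,1)$. An \emph{index} of level $j\geq0$ is a pair $\lambda=(j,z)$ with $z\in2^{-j}\mathbb Z^d\cap\Omega$. Let $\omega_\lambda=Q(z,2^{-j})$, and let $\phi_\lambda$ be the multilinear hat function on $\omega_\lambda$ with $\phi_\lambda(z)=2^{j(d-2)/2}$. The \emph{block} of depth $k$ at $\lambda$ is
\[
\mathcal I(\lambda,k)=\big\{(i,y)\text{ an index}:\ j\leq i\leq j+k,\ y\in\omega_\lambda\big\}.
\]
Its hat functions span $W(\lambda,k)$, the space of continuous piecewise multilinear functions of mesh size $2^{-j-k}$ that vanish outside $\omega_\lambda$. The next lemma is the classical optimality of the BPX decomposition \cite{BPX1990,Oswald1994}. Its last assertion follows from the case $\omega_\lambda=\Omega$ by scaling.

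\begin{lemma}\label{BPX}
It holds that $\|\nabla\sum_\lambda\xi_\lambda\phi_\lambda\|\lesssim\|\xi\|_{\ell^2}$. Every $v\in H_0^1(\Omega)$ has an expansion $v=\sum_\lambda\xi_\lambda\phi_\lambda$ with $\|\xi\|_{\ell^2}\lesssim\|\nabla v\|$. If $v\in W(\lambda,k)$, such an expansion exists with indices in $\mathcal I(\lambda,k)$ only.
\end{lemma}

For a function $u$ on a lattice cube, let $|u|_G^2$ be the sum of its squared differences along lattice edges. Let $G_n$ be the space of functions on $\{0,\ldots,n\}^d$ that vanish on the boundary, with norm $|\cdot|_G$. One large grid can simulate many independent Dirichlet problems. The proof uses reflections in the spirit of \cite{CiesielskiFigiel1983}.

\begin{lemma}\label{packing}
Let $n_1,\ldots,n_r\geq2$ and $m$ be powers of two with $m^d\geq\sum_i(4n_i)^d$. There is a linear map $Z$ from functions on $\{0,\ldots,m\}^d$ to $\prod_iG_{n_i}$, with at most $3^d$ nonzeros per row, such that $\|Zu\|\lesssim|u|_G$. It has an isometric right inverse with values in $G_m$.
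\end{lemma}
\begin{proof}
Place dyadic cubes of sides $4n_i$ in $[0,m]^d$ with disjoint interiors, starting with the largest. Identify one of them with $[-n,3n]^d$. In one variable, let
\[
(Z_nu)(y)=u(y)-\Big(1-\frac yn\Big)u(-y)-\frac yn\,u(2n-y),\qquad0\leq y\leq n .
\]
Then $Z_nu$ vanishes at $0$ and $n$. Moreover, $Z_n$ annihilates constants and reproduces functions that vanish outside $(0,n)$. The corresponding component of $Z$ is the $d$-fold tensor power of $Z_n$. It is a sum of $3^d$ reflected copies of $u$, multiplied by factors of size at most $1$ with differences at most $1/n$. Subtracting the mean of $u$ on the cube and using the Poincar\'e inequality gives the bound. Extension by zero is the right inverse.
\end{proof}

\section{Laplace--Beltrami equation on graded meshes}\label{secupper}

\subsection{Linear nodal element discretization}
Let $d\geq2$, and fix a closed connected polyhedral Lipschitz hypersurface $\mathcal M_0\subset\mathbb R^{d+1}$ with simplicial faces. Let $\mathcal M_h$ be a polyhedral hypersurface with a triangulation $\mathcal T_h$, whose vertex set $\mathcal N_h$ has $N\geq16$ points. We use the following assumptions.
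\begin{itemize}
\item[\textbf{H1.}] There is a bi-Lipschitz homeomorphism $\Phi_h:\mathcal M_0\to\mathcal M_h$. It need not respect any grid.
\item[\textbf{H2.}] $\mathcal T_h$ is conforming and shape regular.
\item[\textbf{H3.}] (Only for $d=2$.) There are $\varepsilon,c_*>0$ such that
\[
\#\big(\mathcal N_h\cap B(y,R)\big)\geq c_*(R/r)^\varepsilon\,\#\big(\mathcal N_h\cap B(y,r)\big)
\]
whenever $y\in\mathcal M_h$, $r\leq R\leq\operatorname{diam}\mathcal M_h$, and the ball $B(y,r)$ contains at least two vertices.
\end{itemize}
Assumption \textbf{H3} allows algebraic grading toward finitely many points. From now on, constants may depend on $\mathcal M_0$ and on the constants in the assumptions being used.

Let $V_h$ be the space of continuous piecewise linear functions on $\mathcal T_h$. For $c\in\{0,1\}$, the discrete operator of $-\Delta+c$ is given by
\[
\langle A_hv,w\rangle=(\nabla v,\nabla w)_{\mathcal M_h}+c(v,w)_{\mathcal M_h},\qquad v,w\in V_h,
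\]
where $\nabla$ is the tangential gradient. The $L^2$ and $H^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$.

A \emph{uniform reference grid} is obtained from the faces of $\mathcal M_0$ by repeatedly dividing every simplex into $2^d$ by Freudenthal's algorithm \cite{Bey2000}. Let $\widehat N$ be its number of vertices and $\widehat V$ its linear element space. As in \cite{Li2020}, $\widehat A:\widehat V\to\widehat V'$ is the operator of the $H^1(\mathcal M_0)$ inner product.

Comparing volumes shows that under \textbf{H1} and \textbf{H2} each vertex belongs to boundedly many elements. Hence elements that touch have comparable diameters $h_\tau$. Interpolating these diameters gives a uniformly Lipschitz function $h$ with $h\approx h_\tau$ on each $\tau$, and $\int h^{-d}\approx N$. For each vertex $x$, fix an element $\tau_x\ni x$. Define $I_hv\in V_h$ by letting $(I_hv)(x)$ be the mean of $v$ on $\tau_x$. The local Poincar\'e and inverse inequalities give the standard estimates
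\begin{equation}\label{clement}
\begin{aligned}
&\|I_hv\|_1+\|h^{-1}(v-I_hv)\|\lesssim\|v\|_1,\qquad\|h^{-1}I_hv\|\lesssim\|h^{-1}v\|,\\
&\|w\|_1\lesssim\|h^{-1}w\|,\qquad v\in H^1(\mathcal M_h),\quad w\in V_h .
\end{aligned}
\end{equation}

\subsection{Selection of blocks}
By \textbf{H1}, there are boundedly many uniformly bi-Lipschitz charts $Q(0,8)\to\mathcal M_h$ such that the images of $Q(0,1/2)$ cover $\mathcal M_h$. In this subsection we work in one chart, identify it with its image, and measure distances in the maximum norm. After multiplying $h$ by a constant, we may assume that it is $\frac12$-Lipschitz in every chart. Let $\mu(S)$ be the number of mesh vertices in $S\subset Q(0,8)$.

An index $\lambda=(j,z)$ is \emph{active} if $h(z)\leq2^{-j}$. In that case $h\leq2^{1-j}$ on $\omega_\lambda$, so
\begin{equation}\label{active}
\#\{\text{active indices}\}\lesssim\sum_j2^{jd}\big|\{h\leq2^{1-j}\}\big|\lesssim\int h^{-d}\lesssim N .
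\end{equation}

Let $\gamma=3d+1$, and let $k_0$ be a sufficiently large constant. Given $\lambda=(j,z)$ and $k\geq k_0$, consider the nodes $e\in2^{-j-2k}\mathbb Z^d\cap\omega_\lambda$. The \emph{load} of $e$ is $\mu(Q(e,6\cdot2^{-j-2k}))$. If $d\geq3$, we \emph{delete} the $\lfloor2^{k/2}\rfloor$ nodes of largest load and \emph{keep} the others. If $d=2$, we keep all nodes. The \emph{depth} $k_\lambda$ is the least $k\geq k_0$ for which every kept node has load at most $2^{\gamma k}$. Clearly $k_\lambda\leq\max(k_0,\log_2N)$. Let $D_\lambda$ be the set of nodes deleted for $k=k_\lambda$.

\begin{lemma}\label{fewdeep}
For $k>k_0$, the number of indices of depth $k$ is $\lesssim k2^{-\gamma k}N$.
\end{lemma}
\begin{proof}
Call a half-open dyadic cube \emph{heavy} if it contains more than $m$ vertices, where $m$ is a small fixed multiple of $2^{\gamma k}$. For large $k_0$ we have $m\geq1$. Let $\lambda=(j,z)$ have depth $k$, and put $r=2^{-j-2k+2}$. We claim that there are two heavy cubes of side $r$, at distance at least $r$ from each other and $\lesssim2^{-j}$ from $z$.

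Suppose $d\geq3$. The value $k-1$ was rejected, so more than $\lfloor2^{(k-1)/2}\rfloor\geq14^d$ nodes $e\in r\mathbb Z^d\cap\omega_\lambda$ satisfy $\mu(Q(e,6r))>2^{\gamma(k-1)}$. Two of them are at least $14r$ apart. Each $Q(e,6r)$ is covered by $12^d$ dyadic cubes of side $r$, one of which is heavy. Suppose $d=2$. Then there is at least one such node $e$. By \textbf{H3}, $\mu(Q(e,tr))\geq2\mu(Q(e,8r))$ for a constant $t$, and the second heavy cube is found among those meeting $Q(e,tr)\setminus Q(e,8r)$. This proves the claim.

The minimal heavy cubes are disjoint. Choosing one point in each gives a set $F$ that meets every heavy cube and has $\#F\leq N/m$. As in \cite{Gonzalez1985}, order $F$ so that each point is farthest from the set of its predecessors, and let $\rho(f)$ be that distance, with $\rho=\infty$ for the first point. Then $\rho$ is nonincreasing.

By the claim, there are two points of $F$ within $C2^{-j}$ of $z$ whose distance $\ell$ satisfies $r\leq\ell\lesssim2^{-j}$. Each lies within $\ell/4$ of a point of $F$ with $\rho\geq\ell/4$. These two new points are distinct, and the later one, $f$, has $\rho(f)\leq3\ell/2$. Thus
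\[
|f-z|\lesssim2^{-j},\qquad2^{-j-2k}\leq\rho(f)\lesssim2^{-j}.
\]
A given $f$ satisfies these conditions for $O(k)$ indices $(j,z)$, which completes the proof.
\end{proof}

Now go through the active indices in order of increasing level. An index becomes a \emph{root} unless it lies in the block $\mathcal I(\lambda,k_\lambda)$ of an earlier root $\lambda$. The blocks of the roots cover all active indices. By \eqref{active} and Lemma \ref{fewdeep},
\begin{equation}\label{size}
\sum_{\text{roots }\lambda}2^{3dk_\lambda}\lesssim2^{3dk_0}N .
\end{equation}
The next lemma is a Besicovitch-type covering property.

\begin{lemma}\label{overlap}
For every level $i$ and point $y$, at most $2^d$ roots $\lambda=(j,z)$ satisfy $j\leq i\leq j+k_\lambda$ and $y\in\omega_\lambda$.
\end{lemma}
\begin{proof}
Otherwise two of them, $\lambda=(j,z)$ and a later one $(j',z')$, have their centers in the same closed orthant with vertex $y$. Then $|z-z'|\leq\max(|z-y|,|z'-y|)<2^{-j}$ and $j\leq j'\leq j+k_\lambda$. Hence $(j',z')\in\mathcal I(\lambda,k_\lambda)$, a contradiction.
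\end{proof}

A vertex $x$ is \emph{attached} to a root $\lambda=(j,z)$ of depth $k$ if $\tau_x$ lies in the chart, has diameter at most $2^{-j-2k}$ there, and meets $Q(e,2^{-j-2k})$ for a kept node $e$.

\begin{lemma}\label{loglog}
Each vertex is attached to $O(\log\log N)$ roots.
\end{lemma}
\begin{proof}
Fix $x$ and let $\nu(i)=\mu(Q(x,4\cdot2^{-i}))$. This function is nonincreasing and at least $1$. There is a constant $\theta>0$ such that, if $x$ is attached to a root $(j,z)$ of depth $k$,
\begin{equation}\label{drop}
\nu(j+2k)\leq2^{\gamma k},\qquad\nu(j+2k)\leq2^{-\theta k}\nu(j).
\end{equation}
Indeed, $|x-e|\leq2\cdot2^{-j-2k}$ for a kept node $e$, so $\nu(j+2k)$ is at most the load of $e$. This gives the first bound. The cubes that define the loads lie in $Q(x,4\cdot2^{-j})$ and overlap at most $12^d$ times. For $d\geq3$, a kept node therefore has load at most $12^d\nu(j)/\lfloor2^{k/2}\rfloor$, which gives the second bound with $\theta=1/4$. For $d=2$, \textbf{H3} gives $\nu(j)\gtrsim2^{2\varepsilon k}\nu(j+2k)$, because $\nu(j+2k)$ counts all vertices of $\tau_x$. We then take $\theta=\varepsilon$.

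Let $b$ be a power of two, and consider the roots with $b\leq k<2b$ to which $x$ is attached. Label each by a multiple $i$ of $b$ in $[j,j+k]$. If the label is $i$, then $\omega_\lambda$ contains the center of a dyadic cube of side $2^{-i}$ within distance $2^{1-i}$ of $x$. By Lemma \ref{overlap}, each label is used $O(1)$ times.

Take $t$ of these roots whose labels are at least $6b$ apart. Their intervals $[j,j+2k]$ are disjoint. Apply the first bound in \eqref{drop} to the first interval and the second bound to the others. This gives
\[
1\leq2^{2\gamma b}\,2^{-\theta b(t-1)},
\]
so $t\leq1+2\gamma/\theta$. Hence each $b$ accounts for $O(1)$ roots. There are $O(\log\log N)$ values of $b$.
\end{proof}

\subsection{Preconditioners from a uniform grid}
We can now prove the first main result.

\begin{theorem}\label{thmupper}
Assume \textbf{H1} and \textbf{H2}, and also \textbf{H3} if $d=2$. There is a constant $C$ with the following property. For every uniform reference grid with $\widehat N\geq CN$, there is $\Pi:\widehat V\to V_h$ such that
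\[
\nnz(\Pi)\leq CN\log\log N,\qquad\kappa(\Pi\widehat B\Pi'A_h)\leq C\kappa(\widehat B\widehat A)
\]
for every symmetric positive definite $\widehat B:\widehat V'\to\widehat V$ and for $c\in\{0,1\}$.
\end{theorem}
\begin{proof}
Below, $\lambda$ runs over the roots of all charts, and functions on a chart are extended by zero. Let $W_\lambda=W(\lambda,k_\lambda)$ and
\[
\mathcal W=V_h\times\prod_\lambda W_\lambda,\qquad\|(w,u)\|_{\mathcal W}^2=\|h^{-1}w\|^2+\sum_\lambda\|\nabla u_\lambda\|^2 .
\]
For a root $(j,z)$ of depth $k$, define $T_\lambda u_\lambda$ by expanding $u_\lambda$ in the hat functions of level $j+2k$ and removing the terms at the nodes in $D_\lambda$. Put
\[
R_0(w,u)=w+I_h\sum_\lambda u_\lambda,\qquad R(w,u)=w+I_h\sum_\lambda T_\lambda u_\lambda .
\]
We regard both as maps from $\mathcal W$ to $(V_h,\|\cdot\|_1)$. In Steps 1 and 2, constants do not depend on $k_0$.

\emph{Step 1: $R_0$ is bounded and has a bounded right inverse.} Expand each $u_\lambda$ within its block by Lemma \ref{BPX}. By Lemma \ref{overlap}, an index occurs in at most $2^d$ blocks. Lemma \ref{BPX} and \eqref{clement} then give $\|R_0\|\lesssim1$.

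Given $v\in V_h$, split it by a Lipschitz partition of unity and expand each piece in its chart by Lemma \ref{BPX}. The coefficients satisfy $\|\xi\|_{\ell^2}\lesssim\|v\|_1$. Assign each active index to one block that contains it. This gives
\[
v=\sum_\lambda u_\lambda+r,\qquad\sum_\lambda\|\nabla u_\lambda\|^2\lesssim\|v\|_1^2,
\]
where $r=\sum_jr_j$ and $r_j$ collects the inactive terms of level $j$. We have $h\geq2^{-j-1}$ wherever $r_j\neq0$. The Cauchy--Schwarz inequality yields $r^2\lesssim h^2\sum_j4^jr_j^2$, and hence $\|h^{-1}r\|\lesssim\|\xi\|_{\ell^2}$. With $w=v-I_hv+I_hr$, we obtain $R_0(w,u)=v$, and $\|h^{-1}w\|\lesssim\|v\|_1$ by \eqref{clement}.

\emph{Step 2: the same holds for $R$.} If $d=2$, then $R=R_0$. Let $d\geq3$. The Sobolev and inverse inequalities give
\[
\|u_\lambda\|_{L^\infty}^2\lesssim2^{(j+k)(d-2)}\|\nabla u_\lambda\|^2 .
\]
The coefficients of $u_\lambda-T_\lambda u_\lambda$ with respect to the $\phi_{(j+2k,e)}$ therefore satisfy
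\[
\sum_{e\in D_\lambda}2^{-(j+2k)(d-2)}u_\lambda(e)^2\lesssim2^{k/2-k(d-2)}\|\nabla u_\lambda\|^2\leq2^{-k/2}\|\nabla u_\lambda\|^2 .
\]
For fixed $k$, an index is removed by at most $2^d$ roots of depth $k$. Applying Lemma \ref{BPX} for each $k$ and summing, we get $\|R-R_0\|\lesssim\sum_{k\geq k_0}2^{-k/4}$. We now fix $k_0$ so large that a Neumann series gives a bounded right inverse of $R$.

\emph{Step 3: sparsity.} The first component of $R$ has $N$ nonzeros. Consider the columns of a root $\lambda=(j,z)$ of depth $k$. There are at most $2^{d(k+1)}$ of them, and they involve only rows $x$ for which $\tau_x$ meets $\omega_\lambda$. By a volume count, $O(2^{2dk})$ of these rows have $h_{\tau_x}\gtrsim2^{-j-2k}$. They contribute $O(2^{3dk})$ nonzeros.

For every other row, $\tau_x$ lies in the chart and has diameter at most $2^{-j-2k}$. Since $T_\lambda$ does not enlarge the support of a basis function of $W_\lambda$, the row has $O(1)$ nonzeros in these columns. It has none unless $x$ is attached to $\lambda$. Thus \eqref{size} and Lemma \ref{loglog} give $\nnz(R)\lesssim N\log\log N$.

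\emph{Step 4: passage to one grid.} After multiplication by a scalar, the nodal values identify $W_\lambda$ with $G_n$, $n=2^{k_\lambda+1}$, with uniformly equivalent norms. In the same way, the first factor of $\mathcal W$ is a product of $N$ copies of $G_2$. By \eqref{size}, Lemma \ref{packing} applies with $m^d\lesssim N$. If $\widehat N\geq CN$, the reference grid inside one face of $\mathcal M_0$ contains an affine copy of $\{0,\ldots,m\}^d$. There the Dirichlet integral is equivalent to a multiple of $|\cdot|_G^2$. We obtain a bounded map $Z:(\widehat V,\|\cdot\|_{\widehat A})\to\mathcal W$ with at most $3^d$ nonzeros per row. Its right inverse is bounded by the Friedrichs inequality.

Let $\Pi=RZ$. Then $\nnz(\Pi)\leq3^d\nnz(R)$, and $\Pi$ is bounded with a bounded right inverse in the $H^1$ norms. Lemma \ref{FSL} gives $\kappa(\Pi\widehat A^{-1}\Pi'A_h)\lesssim1$. When $c=0$, we apply the right inverse to $v$ minus its mean and use the Poincar\'e inequality. Finally, replacing $\widehat A^{-1}$ by $\widehat B$ changes the condition number by a factor of at most $\kappa(\widehat B\widehat A)$.
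\end{proof}

\begin{remark}
Step 4 uses only one lattice cube. The theorem therefore also holds with $\widehat A$ replaced by the $(2d+1)$-point Dirichlet Laplacian on a cube with $O(N)$ points, which the fast sine transform inverts exactly.
\end{remark}

\section{Lower bounds for the transfer operator}\label{seclower}
In this section we assume \textbf{H1} and \textbf{H2}. The matrix $\Pi:\widehat V\to V_h$ is arbitrary, and $S$ is a diagonal matrix with nonnegative entries, possibly zero. Let $K$ satisfy
\begin{equation}\label{hyp}
\kappa\big((S+\Pi\widehat A^{-1}\Pi')A_h\big)\leq K,\qquad K\geq\log N,\qquad\log\widehat N\leq2K .
\end{equation}
Using a uniform preconditioner in place of $\widehat A^{-1}$ changes $K$ only by a constant factor. The bounds below are vacuous for bounded $N$, so we take $N$, and hence $K$, to be large. The letter $P$ denotes $K^C$ for a constant $C$ that may change from line to line.

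\subsection{Clusters in a sparse row}
Let $E(v)=(\min_\tau h_\tau)^{2-d}|v|_{A_h}^2$, so that every nodal basis function has $E\gtrsim1$. If the reference grid results from $k_*$ refinements, we dilate $\mathcal M_0$ by $2^{k_*}$. The form $\widehat E(u)=2^{k_*(d-2)}\|u\|_{\widehat A}^2$ dominates the Dirichlet integral on the dilated surface.

Apply Lemma \ref{FSL} to $R(\omega,u)=S^{1/2}\omega+\Pi u$ on $\mathbb R^N\times\widehat V$. Testing with unit vectors $\omega$ gives $S_{xx}(A_h)_{xx}\leq a^2$. After multiplying $\Pi$ by a positive number, which does not change $\nnz(\Pi)$, we obtain
\begin{equation}\label{bounded}
E(\Pi u)\leq\widehat E(u)\qquad\forall u\in\widehat V .
\end{equation}
Moreover, each $v\in V_h$ has a decomposition, linear in $v$, of the form
\begin{equation}\label{split}
v=w+\Pi u+t,\qquad t\in\mathbb R,\qquad\sum_{x}w(x)^2+\widehat E(u)\lesssim KE(v).
\end{equation}

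For $0\leq k\leq k_*$, the grid of \emph{scale} $k$ is the uniform grid $k$ refinements coarser than the reference grid. Its nodal basis functions $\psi$ have supports of diameter at most $C_12^k$, and $\widehat E(\psi)\lesssim2^{k(d-2)}$. The \emph{cells} of scale $k\geq1$ are its elements, and the cells of scale $0$ are the reference vertices. There are $\approx\widehat N2^{-kd}$ cells of scale $k$. We write $u_\sigma$ for the mean of $u$ on a cell $\sigma$, which at scale $0$ is a nodal value.

Fix a row $x$ and consider the reference vertices $y$ with $\Pi_{xy}\neq0$. Their \emph{clusters} of scale $0$ are the singletons. For $k\geq1$, the clusters of scale $k$ are the connected components obtained by joining vertices at distance at most $C_12^k$. The \emph{weight} of a cluster $\zeta$ is
\[
a_\zeta=\sum_{y\in\zeta}\Pi_{xy}.
\]
Any two clusters of a row are nested or disjoint. Hence a row with $s$ nonzeros has at most $2s$ distinct clusters over all scales.

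Call a row \emph{short} if it has at most $K$ nonzeros. For each cluster $\zeta$ of scale $k$, choose a cell $\sigma(\zeta)$ of scale $k$ that meets it, and let $\zeta^+\supset\zeta$ be the cluster of scale $k+1$. For a cell $\sigma$ of scale $k$, let $\sigma^*$ be its neighborhood of radius $C_2K2^k$, with $C_2$ a large constant. At each scale these neighborhoods overlap $O(K^d)$ times. If the row is short and $\sigma=\sigma(\zeta)$, then
\begin{align}
|u_\sigma-u_{\sigma(\zeta^+)}|&\leq P\,2^{-k(d-2)/2}\|\nabla u\|_{\sigma^*},\label{chain}\\
|a_\zeta|&\leq\sum_\psi|(\Pi\psi)(x)|.\label{detect}
\end{align}
Here the sum is over the at most $P$ basis functions of scale $k$ supported in $\sigma^*$. The first estimate is the Poincar\'e inequality along a chain of $O(K)$ cells. For the second, note that the basis functions that do not vanish on $\zeta$ add up to $1$ on $\zeta$ and vanish on the other clusters of the row.

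Let $\Sigma\subset\mathcal N_h$ with $\#\Sigma\approx N$, and let $\delta>0$ be a constant. An \emph{$(M,\Lambda)$-family} is a linear map $\mathbb R^M\ni\xi\mapsto v_\xi\in V_h$ such that, for $\|\xi\|_\infty\leq1$,
\begin{itemize}
\item $E(v_\xi)\lesssim N/\Lambda$;
\item $|v_\xi|=1$ on at least three quarters of $\Sigma$ whenever $|\xi_i|=1$ for all but $\delta M$ indices $i$.
\end{itemize}
Put $T=\lceil K^{2d+3}N/M\rceil$. Given a set $Y\subset\Sigma$ of short rows, call a cell $\sigma$ \emph{crowded} if more than $T$ rows in $Y$ have a nonzero entry in $\sigma^*$. For a cell of scale $k$, let $m(\sigma)$ be the sum of $a_\zeta^2$ over all rows in $Y$ and their clusters $\zeta$ of scale $k$ with $\sigma(\zeta)=\sigma$.

\begin{lemma}\label{key}
Suppose there is an $(M,\Lambda)$-family with $M,\Lambda\geq K^2$, and let $Y\subset\Sigma$ consist of at least $\#\Sigma/3$ short rows. Then there is an uncrowded cell $\sigma$, of some scale $k$, such that
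\[
2^{kd}\lesssim\widehat N/M,\qquad\Lambda\,2^{k(d-2)}\leq P\,m(\sigma).
\]
\end{lemma}
\begin{proof}
Let $k_1$ be the least scale with at most $\delta M/2$ cells. Decompose $v_\xi$ by \eqref{split} and impose the following linear conditions on $\xi$.
\begin{itemize}
\item $t=0$, and $u$ has mean zero on all cells of scale $k_1$.
\item For each crowded cell $\sigma$ of scale $k<k_1$, $u$ has mean zero on $\sigma$ and on all cells of scale $k+1$ in $\sigma^*$.
\end{itemize}
Each scale has $O(K^{d+1}N/T)$ crowded cells, each of which gives $O(K^d)$ conditions. By \eqref{hyp} there are $O(K)$ scales. The total number of conditions is at most $1+\delta M/2+O(M/K)\leq\delta M$.

Let $\xi$ be an extreme point of the section of $[-1,1]^M$ cut out by these conditions. All but $\delta M$ of its coordinates are $\pm1$, so $\sum_Y|v_\xi|\geq\#\Sigma/12$. By \eqref{split}, $\sum_Y|w|\lesssim N(K/\Lambda)^{1/2}\leq NK^{-1/2}$. Therefore
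\begin{equation}\label{large}
N\lesssim\sum_{x\in Y}|(\Pi u)(x)|,\qquad\widehat E(u)\lesssim KN/\Lambda .
\end{equation}

For a row $x$, the sum of $a_\zeta u_{\sigma(\zeta)}$ over its clusters of scale $k$ equals $(\Pi u)(x)$ for $k=0$ and vanishes for $k=k_1$. Since weights are additive, telescoping gives
\[
(\Pi u)(x)=\sum_{k<k_1}\ \sum_{\zeta\text{ of scale }k}a_\zeta\big(u_{\sigma(\zeta)}-u_{\sigma(\zeta^+)}\big).
\]
For $x\in Y$, the terms with $\sigma(\zeta)$ crowded are zero. Let $n(\sigma)$ be the number of terms in $m(\sigma)$. At each scale, $\sum_\sigma n(\sigma)\leq KN$. Let $\beta$ be the maximum of $2^{-k(d-2)}m(\sigma)$ over the uncrowded cells of scales $k<k_1$. By \eqref{chain} and two applications of the Cauchy--Schwarz inequality,
\[
\sum_{x\in Y}|(\Pi u)(x)|\leq P\beta^{1/2}\sum_{k<k_1}\sum_\sigma n(\sigma)^{1/2}\|\nabla u\|_{\sigma^*}\leq P\beta^{1/2}N^{1/2}\widehat E(u)^{1/2}.
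\]
Together with \eqref{large}, this gives $\Lambda\leq P\beta$. A scale $k<k_1$ has more than $\delta M/2$ cells, which gives the bound on $2^{kd}$.
\end{proof}

Call an interval in $(0,\infty)$ \emph{unavoidable} if fewer than $\#\Sigma/2$ rows of $\Sigma$ are short and have no cluster with $|a_\zeta|$ in that interval. If there are $I$ disjoint unavoidable intervals, then
\begin{equation}\label{count}
\nnz(\Pi)\gtrsim N\min(I,K).
\end{equation}
This is clear if a quarter of the rows of $\Sigma$ are not short. Otherwise each interval is met by at least $\#\Sigma/4$ rows. The total number of distinct clusters is then at least $I\#\Sigma/4$, and it is at most $2\nnz(\Pi)$.

\subsection{Grading toward an interface}
Fix a $(d-1)$-dimensional cube $\Gamma$ in the interior of a face of $\math0$\hspace{0pt}$\mathcal M_0$, and consider meshes with
\begin{equation}\label{interface}
h_\tau\approx2^{-J}+\dist\big(\tau,\Phi_h(\Gamma)\big).
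\end{equation}
They have $N\approx2^{J(d-1)}$. Such meshes exist on $\mathcal M_h=\mathcal M_0$ for every $J$, for instance by conforming bisection \cite{Stevenson2008}.

\begin{theorem}\label{thmlower}
Let $d\geq3$, and assume \textbf{H1}, \textbf{H2} and \eqref{interface}. There are constants $c_0,C_0>0$ such that \eqref{hyp} and $\widehat N\leq KN$ imply
\[
\nnz(\Pi)\geq c_0N\Big(\log\frac{\log N}{\log K}-C_0\Big).
\]
In particular, if the condition number and $\widehat N/N$ are at most $\exp(\sqrt{\log N})$, then $\nnz(\Pi)\gtrsim N\log\log N$ for large $N$.
\end{theorem}
\begin{proof}
We identify $\mathcal M_h$ with the undilated $\mathcal M_0$ through $\Phi_h$. Let $\Sigma$ be the set of vertices of the elements that meet $\Gamma$. These $\approx N$ points are $\gtrsim2^{-J}$ apart and lie within $O(2^{-J})$ of $\Gamma$.

Let $q=2(d-1)/(d-2)$, so that $2<q\leq4$. The trace inequality on $\Gamma$ gives $\|g-\bar g\|_{L^q(\Gamma)}\lesssim\|\nabla g\|$, where $\bar g$ is the mean on $\Gamma$. For $g\in V_h$, compare each value $g(x)$, $x\in\Sigma$, with the mean of $g$ on a nearby subcube of $\Gamma$ of side $\approx2^{-J}$. The differences have $\ell^2$ norm $\lesssim E(g)^{1/2}$. Hence $\|g-\bar g\|_{\ell^q(\Sigma)}\lesssim E(g)^{1/2}$, and consequently
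\begin{equation}\label{sobolev}
\|g\|_{\ell^q(\Sigma)}\lesssim E(g)^{1/2}\qquad\text{if $g$ vanishes on a quarter of }\Sigma .
\end{equation}

Let $j$ be an integer with $C_3\log K\leq j\leq J/2$, where $C_3$ is large. Divide $\Gamma$ into $M=2^{(J-j)(d-1)}$ cubes $Q_i$ of side $\ell\approx2^{j-J}$. Let $f_i$ be an $O(1/\ell)$-Lipschitz function supported in the box $Q_i\times[-\ell,\ell]$, with $0\leq f_i\leq1$, and equal to $1$ on the concentric box shrunk by the factor $1-\delta$. Let $v_\xi$ be the nodal interpolant of $\sum_i\xi_if_i$. For $\|\xi\|_\infty\leq1$, its gradient is $O(1/\ell)$, and by \eqref{interface} its support has volume $O(\ell)$. Thus $E(v_\xi)\lesssim N2^{-j}$. If all but $\delta M$ coordinates are $\pm1$, then $|v_\xi|=1$ at all but $O((\delta+2^{-j})N)$ points of $\Sigma$. For small $\delta$, this is an $(M,2^j)$-family. We have $T\leq P2^{j(d-1)}$ and $T\leq\#\Sigma/4$.

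We claim that the interval $[2^{-dj},2^{-j/(4d)}]$ is unavoidable. If not, let $Y$ be a set of at least $\#\Sigma/2$ short rows that avoid it. Take $\sigma$ and $k$ from Lemma \ref{key}. Since $\widehat N\leq KN$,
\begin{equation}\label{scale}
2^k\leq P\,2^{j(d-1)/d}.
\end{equation}
The sum $m(\sigma)$ has at most $KT$ terms, because $\sigma$ is uncrowded. The terms with $|a_\zeta|<2^{-dj}$ thus add up to at most $P$.

Let $\psi$ be a basis function of scale $k$ supported in $\sigma^*$. Then $\Pi\psi$ vanishes at all but $T$ points of $Y$, hence on a quarter of $\Sigma$. By \eqref{sobolev} and \eqref{bounded},
\[
\sum_{x\in\Sigma}|(\Pi\psi)(x)|^q\lesssim2^{k(d-2)q/2}=2^{k(d-1)}.
\]
By \eqref{detect}, the sum of $|a_\zeta|^q$ over the clusters counted in $m(\sigma)$ is at most $P2^{k(d-1)}$. The remaining terms of $m(\sigma)$ have $|a_\zeta|>2^{-j/(4d)}$, so they satisfy $a_\zeta^2\leq2^{j/(2d)}|a_\zeta|^q$. Lemma \ref{key} now gives
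\[
2^j\,2^{k(d-2)}\leq P\,m(\sigma)\leq P\,2^{j/(2d)}\,2^{k(d-1)}.
\]
With \eqref{scale}, this implies $2^{j/(2d)}\leq P$. The exponent in $P$ does not depend on $C_3$, so this is impossible for large $C_3$. The claim follows.

Now let $j$ run through a geometric progression with ratio $5d^2$, starting from $\lceil C_3\log K\rceil$ and staying below $J/2$. The corresponding intervals are disjoint, and their number is at least $\log(J/\log K)/\log(5d^2)-O(1)$. Then \eqref{count} completes the proof.
\end{proof}

\subsection{Grading toward a point in two dimensions}
For $d=2$, the deletion in Step 2 of Theorem \ref{thmupper} would not be a small perturbation. The next theorem shows that no other construction can replace it. Fix $p\in\mathcal M_0$ and consider meshes with
\begin{equation}\label{point}
h_\tau\approx2^{-n}+\dist\big(\tau,\Phi_h(p)\big).
\end{equation}
They have $N\approx n$, and are again produced by bisection.

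\begin{theorem}\label{thmtwo}
Let $d=2$, and assume \textbf{H1}, \textbf{H2} and \eqref{point}. There are constants $c_0,C_0>0$ such that \eqref{hyp} implies
\[
\nnz(\Pi)\geq c_0N\Big(\frac{\log N}{\log K}-C_0\Big).
\]
In particular, a bounded condition number with $\widehat N$ polynomial in $N$ requires $\nnz(\Pi)\gtrsim N\log N/\log\log N$ for large $N$.
\end{theorem}
\begin{proof}
For a large constant $b$, let $\rho(x)=-\log_b|x-\Phi_h(p)|$. By \eqref{point}, there are vertices $x_i$ with $i\leq\rho(x_i)<i+1$ for $\approx N$ consecutive integers $i$. Let $\Sigma$ be the set of these vertices. Consecutive ones are joined by paths of $O(1)$ edges with bounded overlap, so
\begin{equation}\label{path}
\sum_i|g(x_{i+1})-g(x_i)|^2\lesssim E(g),\qquad g\in V_h .
\end{equation}

Let $K^{C_3}\leq\ell\leq\sqrt N$, with $C_3$ large. Divide the range of $i$ into $M\approx N/\ell$ equal intervals. On each, take a trapezoidal function of slope $O(1/\ell)$ that vanishes at the endpoints and equals $1$ on a fraction $1-\delta$ of the interval. Compose their linear combinations with $\rho$ and interpolate. For $\|\xi\|_\infty\leq1$, the resulting $v_\xi$ changes by $O(1/\ell)$ along every edge, so $E(v_\xi)\lesssim N/\ell^2+1\lesssim N/\ell^2$. For small $\delta$, this is an $(M,\ell^2)$-family, and $T\leq P\ell$.

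We claim that $[K^{-C_3}\sqrt\ell,K^{C_3}\sqrt\ell]$ is unavoidable. Suppose that at least $\#\Sigma/2$ short rows avoid it. Cut $\Sigma$ into groups of between $12T$ and $24T$ consecutive points. Let $Y$ consist of the avoiding short rows that lie in groups containing more than $T$ such rows. Then $\#Y\geq\#\Sigma/3$. Take $\sigma$ and $k$ from Lemma \ref{key}.

Let $\psi$ be a basis function of scale $k$ supported in $\sigma^*$. Since $\sigma$ is uncrowded, $\Pi\psi$ has a zero in every group that meets $Y$. By \eqref{bounded} and \eqref{path}, $|\Pi\psi|\lesssim\sqrt T$ on $Y$. By \eqref{detect}, every weight counted in $m(\sigma)$ has modulus at most $P\sqrt\ell$. For large $C_3$, these weights lie below the right endpoint of the interval, and hence below the left one. Therefore
\[
\ell^2\leq P\,m(\sigma)\leq P\cdot KT\cdot K^{-2C_3}\ell\leq PK^{-2C_3}\ell^2,
\]
which is impossible for large $C_3$. This proves the claim.

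The intervals for $\ell=K^{5C_3r}$, with integers $1\leq r\leq\log N/(10C_3\log K)$, are disjoint. The theorem follows from \eqref{count}.
\end{proof}

\section{Concluding remarks}\label{secconclusion}
For $d\geq3$, Theorems \ref{thmupper} and \ref{thmlower} determine the cost of replacing the graded reference grid of \cite{Li2020} by a uniform one of comparable size. The transfer matrix needs order $N\log\log N$ nonzeros in the worst case, and this many always suffice. Allowing the condition number and the ratio $\widehat N/N$ to grow like any power of $\log N$ does not lower this order.

The lower bounds concern $\Pi$ as one assembled matrix. They do not apply to a product of many sparse factors, and so they are consistent with the linear cost of local multigrid \cite{ChenNochettoXu2012}. The construction is explicit, but we have not optimized its constants, analyzed its setup time, or tested it numerically. For $d=2$, two questions remain open here: the exact worst-case order without \textbf{H3}, and whether $N\log\log N$ is sharp under \textbf{H3}.

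\end{document}
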